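# Limits of Coded Fog Computing with Result Return over Asymmetric Links

Claude

*Autonomous unpublished manuscript*

**Abstract**—In multi-hop fog computing, a task may be processed by any device, but its result must return to the owner. The algorithm of Lyu *et al.* approaches the best performance of policies that forward tasks and results unchanged. This paper studies how far network coding can improve on that benchmark when links are point-to-point, all tasks are of one type, and each task is processed once. Let $\xi$ be the ratio of result size to task size, and let the two directions of a link differ in capacity by a factor of at most $\alpha$. Without the tit-for-tat constraint, the worst-case throughput gain of coding is exactly 1 if $\alpha\le\max\{\xi,1/\xi\}$, and exactly $(\alpha^2-1)/(\alpha(\xi+1/\xi)-2)$ otherwise. The matching networks use the recently established unbounded coding gap of undirected networks. For $N$ devices and unrestricted asymmetry, the throughput gain is $O(\log N\log\log N)$, uniformly in $\xi$. The same bound holds for energy under tit-for-tat, given constant per-bit energies and ample capacity for idle transmissions. For every fixed $\xi$, an explicit XOR scheme that obeys tit-for-tat gains a factor of $\Omega(\log N)$ in both throughput and energy.

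**Index Terms**—Fog computing, Network coding, Asymmetric links, Tit-for-tat, Converse bounds

## I. INTRODUCTION

Fog computing lets a device have its tasks processed by peers several hops away. Lyu *et al.* [1] gave a distributed algorithm for this setting that returns every result to its owner, works over asymmetric links, and balances the energy that each device gives and receives. Using Lyapunov optimization [2], they bound its energy by $E^{opt}+O(1/V)$, even when signaling is outdated.

The benchmark $E^{opt}$ is an optimum over *forwarding* policies, as are the benchmarks of later work on result-aware offloading [3]. A relay could instead combine the packets it holds [4]. It is not obvious how much this can help, because offloading traffic has two unusual features. A task has no prescribed destination. Once a destination is chosen, however, it creates a second flow of a different size in the opposite direction.

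Earlier bounds on the coding gain concern prescribed destinations. For $k$ unicast sessions in a directed network, the gain can be of order $k$ [5]. For undirected networks, Li and Li conjectured that there is no gain [6]. This was recently refuted [7], and the worst-case gain is now known to be $\Theta(\log k)$ [8]. For directed networks with equal demands in both directions, Kamath, Kannan and Viswanath [9] proved a polylogarithmic upper bound by combining an edge-cut bound [10] with flow–cut theorems [11]. Link imbalance was studied for multicast in [12]. Coded distributed computing [13] gains by repeating computations, which we exclude.

The closest construction is due to Gadouleau and Riis [14], who used strong products to obtain digraphs of large girth that support efficient codes. On $n$ vertices, strong powers of cycles beat fractional cycle packing by a factor of order $\log n/\log\log n$. The upper bound for that ratio is $O(\log n\log\log n)$ [15], [16].

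For tasks of one type, the contributions of this paper are as follows.

- We find the exact worst-case throughput gain as a function of $\alpha$ and $\xi$ (Theorem 1). Coding gives no gain up to a sharp threshold on $\alpha$. In particular, the gains of [7], [8] disappear for offloading over symmetric links.
- We show that forwarding can match any coded policy with the same processor loads and $O(\log N\log\log N)$ times the link loads (Theorem 2). The factor does not depend on $\xi$. To achieve this, tasks are reassigned to processors.
- We construct networks in which coding beats the optimum of [1] by $\Omega(\log N)$ while respecting tit-for-tat (Theorem 3). The construction is self-contained, and it removes the $\log\log n$ loss of the strong powers of cycles.

The last two results leave a gap of $\log\log N$, which we do not close. Table I compares the settings.

**TABLE I: Worst-case throughput gain of coding**

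| Traffic | Links | Gain |
|---|---|---|
| $k$ fixed pairs [5] | directed | $\Theta(k)$ |
| $k$ fixed pairs [8] | undirected | $\Theta(\log k)$ |
| $k$ fixed pairs, equal both ways [9] | directed | at most polylogarithmic in $k$ |
| Offloading (this paper) | asymmetry at most $\alpha$ | exactly $\Gamma(\alpha,\xi)$ in (2) |
| Offloading (this paper) | directed, $\xi$ fixed | $\Omega(\log N)$ and $O(\log N\log\log N)$ |

Section II gives the model. Sections III and IV treat bounded and unrestricted asymmetry, respectively. Section V evaluates the bounds, and Section VI concludes.

## II. SYSTEM MODEL

There are $N\ge2$ devices. Task arrivals, link capacities and computing capacities are bounded and i.i.d. over slots, with means $\lambda_s$, $C_{ij}$ and $F_p$ bits per slot. A missing link has $C_{ij}=0$. Sending a bit over $(i,j)$ costs energy $\epsilon_{ij}\ge0$, and processing a task bit at $p$ costs $\epsilon_p\ge0$. We take these energies to be constant.

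Except in Section IV-C, tasks are of one type: every task bit needs the same work and yields $\xi>0$ result bits. Data are divisible, as in [1], so we ignore the rounding of block lengths. We write $\mu=\min\{\xi,1\}$.

### A. Forwarding

A *round trip* consists of an owner $s$, a processor $p$, a task walk from $s$ to $p$, and a result walk from $p$ to $s$. At rate $x$, it adds $x$ to the load of each link on the task walk and $\xi x$ to each link on the result walk. A *plan* assigns rates to round trips, and it *fits* if its loads respect $C$ and $F$. Up to closure, the plans that fit are the time averages of stable forwarding policies [2].

The tit-for-tat constraint of [1] requires each device to spend as much energy on others as they spend on it. Since [1] credits allocated rather than delivered bits, idle transmissions count as help. The benchmark $E^{opt}$ is the least energy of a plan that fits, carries $\lambda$, and meets this constraint.

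### B. Coded Policies

A coded policy has a *schedule*. It specifies how many bits each link carries in each slot, which single device processes each task, and when each task and result is recovered. The schedule may depend on all past and future arrivals and capacities, with no signaling delay. It may not depend on the contents of tasks or results.

These contents are arbitrary, unrelated bit strings. A result is revealed to the processor after it has recovered the task. A device may send any function of the schedule, its own tasks, the results revealed to it, and its earlier receptions. Recovery must be free of error.

The policy *supports* $\lambda$ if the expected unfinished work after $T$ slots is $o(T)$. A *profile* $(\pi,u)$ is a limit point of its expected time averages. Here $\pi_{sp}$ is the rate of completed tasks owned by $s$ and processed at $p$, and $u_{ij}$ is the load of link $(i,j)$. Thus $\sum_p\pi_{sp}=\lambda_s$, $w_p:=\sum_s\pi_{sp}\le F_p$, and $u\le C$.

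The *throughput gain* of a network is the least $\Gamma$ such that, whenever a coded policy supports $\lambda$, some plan that fits carries $\lambda/\Gamma$. Tit-for-tat is imposed only where stated.

For an ordered partition $\mathcal P$ of the devices, write $j\prec i$ if the block of $j$ strictly precedes that of $i$. Call such a link $(i,j)$ *backward*, and let $u(\mathcal P)=\sum_{j\prec i}u_{ij}$. Both converses use only the following form of the bound in [9], [10].

**Lemma 1.** *Every profile and every ordered partition satisfy*
$$\sum_{p\prec s}\pi_{sp}+\xi\sum_{s\prec p}\pi_{sp}\le u(\mathcal P).\tag{1}$$

*Proof.* Fix a horizon $T$ and a realization of the schedule. Each completed task gives two messages: the task from $s$ to $p$, and the result from $p$ to $s$. Call a message backward if its destination precedes its origin. Fix all contents other than the backward messages.

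We claim that the bits on backward links determine the backward messages. Consider the blocks in order. The bits entering a block come either over backward links or from earlier blocks, whose behavior is already determined. The contents originating in the block are either fixed or are backward messages, which were recovered in earlier blocks. By induction on time, everything sent and recovered in the block is determined. This proves the claim.

The backward messages therefore contain no more bits than the backward links carry. Taking expectations, dividing by $T$ and passing to the limit gives (1). ∎

## III. CODING GAIN UNDER BOUNDED ASYMMETRY

A network has *asymmetry at most $\alpha$* if $C_{ij}\le\alpha C_{ji}$ for all $i,j$. Put $A=\alpha/\xi-1$ and $B=\alpha\xi-1$, and define
$$\Gamma(\alpha,\xi)=\begin{cases}1,&\alpha\le\max\{\xi,1/\xi\},\\[4pt]1+\dfrac{AB}{A+B}=\dfrac{\alpha^2-1}{\alpha(\xi+1/\xi)-2},&\text{otherwise.}\end{cases}\tag{2}$$

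**Theorem 1.** *For tasks of one type and any $\alpha\ge1$, the supremum of the throughput gain over all networks of asymmetry at most $\alpha$ is $\Gamma(\alpha,\xi)$.*

### A. Proof of the Upper Bound

Write $\Gamma=\Gamma(\alpha,\xi)$, and let $(\pi,u)$ be a profile. For a set $X$ of devices, apply (1) with $X$ placed last and then with $X$ placed first. This gives
$$\sum_{i\in X}(\lambda_i-w_i)\le\sum_{s\in X,\,p\notin X}\pi_{sp}\le\min\Big\{\sum_{i\in X,\,j\notin X}C_{ij},\ \sum_{i\in X,\,j\notin X}C_{ji}/\xi\Big\}.\tag{3}$$

For any $\beta\in[0,1]$, the asymmetry bound shows that $\beta C_{ij}+(1-\beta)C_{ji}/\xi$ is at most each of
$$(1+(1-\beta)A)\,C_{ij}\qquad\text{and}\qquad(1+\beta B)\,C_{ji}/\xi .$$
Choose $\beta=A/(A+B)$ if $A,B>0$. Otherwise choose $\beta=1$ if $B\le0$, and $\beta=0$ in the remaining case. Both factors are then at most $\Gamma$.

A minimum is at most any weighted average, so the right side of (3) is at most $\Gamma\sum_{i\in X,j\notin X}\min\{C_{ij},C_{ji}/\xi\}$. By the max-flow min-cut theorem, there is a flow $x$ with net supplies $(\lambda_i-w_i)/\Gamma$ and $x_{ij}\le\min\{C_{ij},C_{ji}/\xi\}$. We may take $x$ to be acyclic.

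Let each device process $\min\{\lambda_i,w_i\}/\Gamma$ of its own tasks. Send the others along a path decomposition of $x$, and let each result retrace the path of its task. Link $(i,j)$ carries $x_{ij}+\xi x_{ji}$. At most one of these terms is nonzero, so the load is at most $C_{ij}$. ∎

### B. Proof of the Lower Bound

We may assume $A,B>0$. The idea is to force forwarded results to cross the same asymmetric links as their tasks, while coded tasks can cross elsewhere. We use one external result on coding.

**Fact 1** ([8]; also [7] combined with [17]). *For every $\eta>0$, there is an undirected graph $H$ with unit-capacity edges and terminal pairs $(\sigma_i,\tau_i)$, $1\le i\le k$, with the following property. A causal zero-error block code delivers all $k$ sessions at a common rate $R>0$, while the maximum concurrent multicommodity flow is at most $\eta R$.*

By linear programming duality, $H$ has edge lengths $\ell_e\ge0$ whose distances $d_i=\mathrm{dist}(\sigma_i,\tau_i)$ satisfy
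$$\sum_i d_i=1,\qquad\sum_e\ell_e\le\eta R.$$
Replacing $H$ by two disjoint copies with halved lengths, we may also assume that every $d_i\le1/2$.

*1) The network:* Take a $k$-regular bipartite graph $\mathcal B$ of girth greater than $g$ [18], and color its edges properly with $1,\dots,k$. The use of a high-girth graph to combine instances follows [17].

Each right vertex of $\mathcal B$ becomes a copy of $H$, with capacity $1/R$ in each direction of each edge. Each left vertex $z$ becomes a *unit*, consisting of a processor $p_z$ and devices $v_{z,0},\dots,v_{z,k}$. In the copy joined to $z$ by color $i$, connect $\sigma_i$ to $v_{z,i-1}$ and $\tau_i$ to $v_{z,i}$. These *access links* have capacity 1 in both directions.

Write $s_z=v_{z,0}$ and $s'_z=v_{z,k}$, and add the links
$$C_{s_zp_z}=\frac1A,\qquad C_{p_zs_z}=\frac\alpha A,\qquad C_{s'_zp_z}=\frac{\alpha\xi}B,\qquad C_{p_zs'_z}=\frac\xi B.$$
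The asymmetry is $\alpha$. Only the devices $p_z$ can compute, and their capacity is ample. Tasks arrive at the constant rate $1+1/A$ at $s_z$ and $1/B$ at $s'_z$.

*2) Coding supports these rates:* In each round, every copy of $H$ runs its code once and moves a block from $v_{z,i-1}$ to $v_{z,i}$ for each of its $k$ units. Missing blocks are replaced by zeros at the start. This pipeline carries rate 1 from $s_z$ to $s'_z$.

Device $s_z$ sends tasks through the pipeline at rate 1, and directly to $p_z$ at rate $1/A$. Link $(s'_z,p_z)$ carries $1+1/B=\alpha\xi/B$. Results return directly to their owners, at rates $\xi(1+1/A)=\alpha/A$ and $\xi/B$. All links are within capacity.

*3) Forwarding does not:* Give the edges of each copy their lengths $\ell_e$, and give each access link length $1/g$. All other links have length 0.

We first show that a path $\Pi$ from $s_z$ to $s'_z$ that avoids $p_z$ has length at least 1. This is clear if $\Pi$ uses $g$ or more access links. Otherwise, the edges of $\mathcal B$ that it traverses form a tree, which we root at $z$.

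We define a function $\varphi$ on the units and copies of this tree, from the root downward. For a unit $y$, write $\delta_{y,i}=\varphi(v_{y,i})-\varphi(v_{y,i-1})$. We maintain $|\delta_{y,i}|\le d_i$.

- At the root, put $\varphi(s_z)=0$ and $\delta_{z,i}=d_i$.
- On a copy joined to its parent $y$ by color $i$, put
$$\varphi(x)=\varphi(v_{y,i-1})+(\delta_{y,i}/d_i)\min\{\mathrm{dist}(\sigma_i,x),d_i\},$$
omitting the last term if $d_i=0$. This function is 1-Lipschitz on the copy.
- On a unit $y$ joined to its parent copy by color $i$, put $\varphi(v_{y,i-1})=\varphi(\sigma_i)$ and $\varphi(v_{y,i})=\varphi(\tau_i)$. For $j\ne i$, put $\delta_{y,j}=-\delta_{y,i}d_j/(1-d_i)$. Since $d_i\le1/2$, we have $|\delta_{y,j}|\le d_j$. The increments sum to zero, so we can set $\varphi(p_y)=\varphi(s_y)=\varphi(s'_y)$.

Along $\Pi$, the function $\varphi$ changes only on edges inside copies, and by at most their lengths. Since $\varphi(s'_z)-\varphi(s_z)=1$, the length of $\Pi$ is at least 1.

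Now assign prices per bit. Link $(s_z,p_z)$ has price 1, link $(p_z,s'_z)$ has price $1/\xi$, and every other link has price equal to its length divided by $\mu$. We claim that every round trip costs at least 1 per task bit. Suppose that one with processor $p_z$ costs less.

- If $\xi\le1$, the trip never uses $(p_z,s'_z)$, and its task walk does not use $(s_z,p_z)$. So it uses $(s'_z,p_z)$ but not the reverse link.
- If $\xi>1$, the trip never uses $(s_z,p_z)$, and its result walk does not use $(p_z,s'_z)$. So it uses $(p_z,s_z)$ but not the reverse link.

A closed walk is a union of simple directed cycles, and $p_z$ has only two neighbors. In both cases the trip therefore contains a cycle $s'_z\to p_z\to s_z\to\cdots\to s'_z$. This cycle includes a path $\Pi$ as above. Each link of $\Pi$ carries at least $\mu$ bits per task bit, so the trip costs at least 1, a contradiction.

The total task rate of a plan that fits is thus at most the total price of all capacity. There are as many copies as units, so this price per unit is at most
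$$\frac1A+\frac1B+\frac{2\eta}\mu+\frac{4k}{g\mu}.$$
Coding carries $1+1/A+1/B$ per unit. Choosing $\eta$ small and then $g$ large makes the ratio approach $1+AB/(A+B)$. ∎

## IV. CODING GAIN UNDER UNRESTRICTED ASYMMETRY

The bound (2) diverges as $\alpha\to\infty$. We now bound the gain in terms of $N$ instead.

### A. Forwarding Matches Coding Within a Near-Logarithmic Factor

Put
$$K=8\ln(2N)\ln\log_2(2N),\qquad\kappa_N=8K+2\ln(2N)+2 .$$
Given lengths $\ell_{ij}>0$ on all ordered pairs of distinct devices, let $d$ be the shortest-path distance. Let $D(i,j)=d(i,j)+d(j,i)$ and $W=\sum u_{ij}\ell_{ij}$.

The next lemma is Seymour's region-growing argument [15] in the multi-scale form of [19]. We include a proof for completeness.

**Lemma 2.** *If $W>0$, there are ordered partitions $\mathcal P_t$, $t>0$, whose blocks have $D$-diameter at most $t$, such that $\int_0^\infty u(\mathcal P_t)\,dt\le KW$.*

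*Proof.* See Appendix A. ∎

**Theorem 2.** *For tasks of one type and any $\xi>0$, let $(\pi,u)$ be a profile of a coded policy. Then some plan has the same task rates $\lambda$, the same processing rates $w$, and link loads at most $\kappa_Nu$.*

*Proof.* We use only (1). If $\xi>1$, replace $\pi$ by $\pi'_{ps}=\xi\pi_{sp}$ and $\xi$ by $1/\xi$. This preserves (1) and exchanges the roles of tasks and results in a plan. We may therefore assume $\xi\le1$. If $u=0$, then (1) forces local processing, so assume $u\ne0$.

*Step 1: Duality.* Consider the plans with rates $\lambda$ and $w$ that use simple paths in the complete digraph. Their load vectors form a polytope. If none of them is at most $\kappa_Nu$, separation gives lengths $\ell\ge0$ for which each such plan has total length greater than $\kappa_NW$. By continuity, we may take $\ell>0$.

The least total length is the optimal cost of transporting $\lambda$ to $w$ under
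$$c(s,p)=d(s,p)+\xi d(p,s).$$
This cost satisfies the triangle inequality. By transportation duality, the optimum equals
$$\sum_i\varphi(i)(\lambda_i-w_i)=\sum_{s,p}\pi_{sp}\big(\varphi(s)-\varphi(p)\big)$$
for some $\varphi$ with $\varphi(i)-\varphi(j)\le c(i,j)$ for all $i,j$.

Let $m(\theta)$ be the total $\pi$-mass of the pairs with $\varphi(s)-\varphi(p)>\theta$. To reach a contradiction, it suffices to show that $\int_0^\infty m(\theta)\,d\theta\le\kappa_NW$.

*Step 2: One scale.* Fix $\theta>0$, and let $\mathcal P=\mathcal P_{\theta/(4\xi)}$. By (1), the pairs lying in different blocks have total mass at most $u(\mathcal P)/\xi$.

For the remaining pairs, let $\ell^\theta_{ij}=\ell_{ij}$ if $\ell_{ij}>\theta/(4N)$, and let $\ell^\theta_{ij}=0$ otherwise. The resulting distance satisfies $d\le d^\theta+\theta/4$. For $i,j$ in one block $Y$, we also have $\xi d(j,i)\le\theta/4$. Hence
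$$\varphi(i)-\varphi(j)\le d^\theta(i,j)+\theta/2 .$$
Define $\psi(i)=\min_{j\in Y}\{d^\theta(i,j)+\varphi(j)\}$ for $i\in Y$. On $Y$, this function satisfies
$$\varphi-\theta/2\le\psi\le\varphi,\qquad\psi(i)-\psi(j)\le\ell^\theta_{ij}.$$

Draw $U$ uniformly from $[0,1)$. Refine each block according to the value of $\lfloor2\psi/\theta+U\rfloor$, in increasing order. If $s,p\in Y$ and $\varphi(s)-\varphi(p)>\theta$, then $\psi(s)-\psi(p)>\theta/2$, so $p$ now precedes $s$. A link $(i,j)$ inside $Y$ becomes backward with probability at most $\min\{1,2\ell^\theta_{ij}/\theta\}$.

Apply (1) to the refinement, take expectations, and add the mass of the pairs in different blocks. This gives
$$m(\theta)\le\Big(1+\frac1\xi\Big)u\big(\mathcal P_{\theta/(4\xi)}\big)+\sum_{i,j}u_{ij}\min\{1,2\ell^\theta_{ij}/\theta\}.\tag{4}$$

*Step 3: All scales.* By Lemma 2, the first term of (4) integrates to at most $4(1+\xi)KW\le8KW$. For the second term,
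$$\int_0^{4N\ell_{ij}}\min\{1,2\ell_{ij}/\theta\}\,d\theta=2\ell_{ij}\big(1+\ln(2N)\big).$$
The total is at most $\kappa_NW$. ∎

**Corollary 1.** *For tasks of one type, the throughput gain is at most $\kappa_N=O(\log N\log\log N)$. Suppose in addition that link capacities never bind and that every device with tasks has an outgoing link of positive energy. Then every coded policy that supports $\lambda$, even one exempt from tit-for-tat, uses energy at least $E^{opt}/(2\kappa_N)$.*

*Proof.* For throughput, divide the plan of Theorem 2 by $\kappa_N$.

For energy, that plan costs at most $\kappa_N$ times as much as the coded policy. Under it, the total debt of the devices equals their total credit and is at most the energy of the plan. Let each debtor spend its debt on idle transmissions, booked to the creditors in proportion to their credits. This meets tit-for-tat and at most doubles the energy. ∎

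### B. A Tit-for-Tat Code with Logarithmic Gain

A *codeword* of a loopless digraph $G$ assigns a bit $x_v$ to each vertex, so that $x_v$ is the XOR of the bits of its in-neighbors. An *$(n,h,g)$ loop code* consists of such a digraph on $n$ vertices, a random set $S$ of $h$ vertices, and a map $\beta_S$ from the vertices to $S$. With $\gamma=h/n$, we require the following.

- **(L1)** No directed cycle is shorter than $g$, and the vertices can be partitioned into directed $g$-cycles.
- **(L2)** The digraph $G-S$ is acyclic, and every assignment on $S$ extends to a codeword. The extension is then unique and linear.
- **(L3)** The map $\beta_S$ fixes $S$. In the extension, each $x_v$ depends on $x_{\beta_S(v)}$.
- **(L4)** Every vertex $v$ has $\Pr(v\in S)=\gamma$ and $\mathbb E|\beta_S^{-1}(v)|=1$.

Properties (L3) and (L4) will ensure tit-for-tat. The directed 2-cycle, with $S$ a uniformly random vertex, is a $(2,1,2)$ loop code.

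**Lemma 3.** *An $(n,h,g)$ loop code yields a $(qn,h,qg)$ loop code for each integer $q\ge1$ (stretching), and an $(n^2,h(2n-h),g)$ loop code (squaring).*

*Proof.* See Appendix B. ∎

Squaring is the strong product used in [14]. It multiplies the figure of merit $g\gamma$ by $2-\gamma$, so it loses efficiency as $\gamma$ grows. The new step is to stretch before every squaring. This keeps the losses summable and costs little in size.

**Lemma 4.** *For each $j\ge0$, there is a loop code with $16n_j=32^{2^j}$, $\gamma_j\le2^{-j-1}$ and $g_j\gamma_j\ge\frac78\,2^j$.*

*Proof.* Start from the 2-cycle, and repeatedly stretch by 4 and then square. Then
$$16n_{j+1}=(16n_j)^2,\qquad\gamma_{j+1}\le\gamma_j/2,\qquad g_{j+1}\gamma_{j+1}=2g_j\gamma_j(1-\gamma_j/8).$$
Since $\sum_j\gamma_j\le1$, we have $\prod_j(1-\gamma_j/8)\ge7/8$. ∎

These digraphs have $2^h$ codewords and fractional cycle packing number $n/g$. Their guessing number, in the sense of [14], thus exceeds the packing number by a factor of at least $\frac7{40}\log_2n$.

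**Theorem 3.** *For every $\xi>0$ and $N\ge32/\mu$, there is a deterministic network of $N$ devices, with one task type, one-way links and some zero-energy servers, that has the following property. An XOR-coded policy exceeds the largest common task rate of forwarding by a factor greater than $\frac1{18}\log_2(\mu N)$. At every positive common rate that forwarding supports, its energy is below $E^{opt}$ by the same factor. The coded policy meets tit-for-tat with no idle transmissions, and it books each transmission to an owner whose data the transmission contains.*

*Proof.* Take the largest $j$ with $32^{2^j}\le\mu N$, so that $2^j>\frac1{10}\log_2(\mu N)$. Stretch the code of Lemma 4 by $\lceil1/\mu\rceil$. The resulting loop code has
$$3n\le N,\qquad\gamma\le\mu/2,\qquad g\gamma\ge\tfrac78\,2^j .$$

For each vertex $v$, create a client $s_v$ and two servers $b_v$ and $c_v$. Add the links $c_v\to s_v\to b_v$, and add $b_{v'}\to c_v$ for every arc $v'\to v$. Any remaining devices are isolated.

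Each *uplink* $s_v\to b_v$ has capacity 1 and energy 1 per bit. Each client has task rate $\lambda$ and cannot compute. Servers have no tasks, ample link and computing capacity, and no energy cost, as for mains-powered equipment.

*Forwarding.* By (L1), every round trip crosses at least $g$ uplinks. The first carries the task, and each of the others carries at least $\mu$ bits per task bit. A task bit therefore uses at least
$$f=1+\mu(g-1)$$
uplink bits. Equality holds if each client uses its own $g$-cycle in the partition, with processing at $b_v$ when $\xi\le1$ and at $c_v$ when $\xi>1$. By symmetry, this plan loads all uplinks equally and meets tit-for-tat. The largest common rate is thus $1/f$, and $E^{opt}=n\lambda f$.

*Coding.* A round for a given set $S$ has three steps, applied bitwise to blocks.

1. Each client $s_v$ with $v\in S$ sends one block of task data to $b_v$. If $\xi\le1$, then $b_v$ processes it and $x_v$ denotes the result. Otherwise, $x_v$ denotes the task itself.
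2. Take the vertices $v\notin S$ in topological order. Server $c_v$ computes $x_v$ as the XOR of the blocks held by the servers $b_{v'}$ with $v'\to v$. It passes $x_v$ through $s_v$ to $b_v$, and this uplink transmission is booked to the client $s_{\beta_S(v)}$.
3. For $v\in S$, server $c_v$ computes the same kind of XOR, which equals $x_v$ by (L2). It processes $x_v$ if $\xi>1$, and it delivers the result to $s_v$.

Pipeline the rounds, and time-share according to the distribution of $S$. By (L4), in an average round each client completes $\gamma$ blocks and transmits $\gamma+\mu(1-\gamma)$ blocks. A task bit thus uses
$$e=1+\mu(1/\gamma-1)$$
uplink bits. The policy supports every $\lambda\le1/e$, with energy $n\lambda e$.

Per round, client $s_v$ gives help $\mu\Pr(v\notin S)=\mu(1-\gamma)$. It receives help $\mu\big(\mathbb E|\beta_S^{-1}(v)|-\gamma\big)=\mu(1-\gamma)$. Hence tit-for-tat holds, and (L3) gives the claim about booking.

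Finally,
$$\frac fe\ge\frac{g\gamma}{1+\gamma/\mu}\ge\frac7{12}\,2^j>\frac1{18}\log_2(\mu N).\qquad∎$$

### C. Several Task Types

The model of [1] lets the work per bit and the ratio $\xi$ depend on the owner. With $m$ types, (1) holds for each type separately, since the contents of the other types can be fixed. Theorem 2 then holds with $m\kappa_N$ in place of $\kappa_N$.

The simulations in [1] take $\xi=1$ for all owners and vary only the work per bit. In that case no factor $m$ is needed. Pairs with $D(s,p)>t$ lie in different blocks of $\mathcal P_t$, so (1) and Lemma 2 give $\sum\pi_{sp}D(s,p)\le KW$ for all lengths. By separation, forwarding can keep the assignment $\pi$ with loads at most $Ku$.

In general, a factor linear in $m$ is unavoidable. The following example adapts the directed bottleneck network of [5].

**Proposition 1.** *For $m\ge2$ task types and $N=2m+2$, without tit-for-tat, forwarding can require $m/3$ times the energy of coding.*

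*Proof.* Take owners $s_1,\dots,s_m$, servers $p_1,\dots,p_m$, and relays $x$ and $y$. Only servers compute, and all capacities are ample. Owner $s_i$ generates one bit per slot, which needs $m^i$ cycles and yields $m^{-i}$ result bits. Server $p_j$ spends $m^{-j-1}$ per cycle.

Link $p_j\to s_j$ costs $m^{j-1}$ per bit, and link $x\to y$ costs 1. The links $s_i\to x$, $y\to p_i$, and $s_i\to p_j$ for $j\ne i$ are free.

Suppose that a bit of $s_i$ is forwarded to $p_j$. If $j<i$, processing costs at least 1. If $j>i$, sending the result out of $p_j$ costs at least 1. If $j=i$, the task must cross $x\to y$ or some link $p_l\to s_l$, which costs at least 1. Forwarding therefore spends at least $m$ per slot.

With coding, each $s_i$ sends its bit over all of its free links, and $x$ sends the XOR of all the bits through $y$. Server $p_i$ recovers the bit of $s_i$, processes it, and returns the result. The total energy is $1+m(2/m)=3$. ∎

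## V. NUMERICAL ILLUSTRATION

Table II evaluates (2). If results are one tenth the size of tasks, coding gives no throughput gain until the two directions of some link differ by more than a factor of ten. For $\xi=1$, the worst-case gain is $(1+\alpha)/2$.

**TABLE II: The exact worst-case gain $\Gamma(\alpha,\xi)$**

| | $\alpha=1$ | $\alpha=2$ | $\alpha=4$ | $\alpha=10$ | $\alpha=20$ |
|---|---|---|---|---|---|
| $\xi=1$ | 1 | 1.5 | 2.5 | 5.5 | 10.5 |
| $\xi=0.5$ | 1 | 1 | 1.875 | 4.304 | 8.313 |
| $\xi=0.1$ | 1 | 1 | 1 | 1 | 1.995 |

The networks used to approach these values are very large, whereas loop codes already give gains in small networks. For $\xi=1$, the gain in the proof of Theorem 3 is $g\gamma$. The square of the 2-cycle gives $3/2$ with 12 devices. The first two steps of Lemma 4 give $15/8$ with 192 devices and about $3.64$ with 196,608 devices.

## VI. CONCLUSION

For tasks of one type, link asymmetry determines how far coding can improve on the forwarding benchmark of [1]. Under bounded asymmetry, the worst-case throughput gain is exactly $\Gamma(\alpha,\xi)$, and this guarantee is met by letting results retrace the paths of their tasks. Under unrestricted asymmetry, an XOR code that meets tit-for-tat gains $\Omega(\log N)$ for each fixed $\xi$, while the throughput gain never exceeds $O(\log N\log\log N)$.

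The factor $\log\log N$ between these two bounds remains open. So do the energy counterpart of Theorem 1 and the effect of processing a task at several devices.

## APPENDIX A

We prove Lemma 2. For a nonempty set $X$ of devices, put
$$\mathrm{vol}(X)=|X|\,W/N+\sum_{i,j\in X}u_{ij}\ell_{ij}.$$
Then $W/N\le\mathrm{vol}(X)\le2W$. Starting from the set of all devices, we split sets recursively until only singletons remain.

Let $X$ have $D$-diameter $\Delta>0$. Choose $a,b\in X$ with $d(a,b)\ge\Delta/2$. For $0\le r<\Delta/2$, let $X_r=\{i\in X:d(a,i)\le r\}$, which contains $a$ but not $b$. Define
$$\mathrm{cut}(r)=\sum_{i\in X_r,\ j\in X\setminus X_r}u_{ij},\qquad V(r)=\mathrm{vol}(X_r)+\sum_{i\in X_r,\ j\in X\setminus X_r}u_{ij}\big(r-d(a,i)\big).$$
Since $d(a,j)-d(a,i)\le\ell_{ij}$, the function $V$ is nondecreasing. Its derivative is $\mathrm{cut}(r)$ except at finitely many points. For the same reason,
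$$\mathrm{vol}(X_r)\le V(r),\qquad\mathrm{vol}(X\setminus X_r)\le\mathrm{vol}(X)-V(r).\tag{5}$$

Thus $q(r)=V(r)/\mathrm{vol}(X)$ lies in $[\frac1{2N},1-\frac1{2N}]$. Let $\mathsf h$ be the binary entropy in nats. Then
$$\int_0^{\Delta/2}\frac{q'(r)}{\mathsf h(q(r))}\,dr\le2\int_{1/(2N)}^{1/2}\frac{dq}{q\ln(1/q)}=2\ln\log_2(2N)=:J.$$
Hence some $r$ satisfies $\Delta\,\mathrm{cut}(r)\le2J\,\mathrm{vol}(X)\,\mathsf h(q(r))$. Split $X$ at this radius, placing $X\setminus X_r$ before $X_r$. The backward load of the split is $\mathrm{cut}(r)$.

The function $\Phi(x)=x\ln(xN/W)$ is increasing for $x\ge W/N$, and it satisfies
$$x\,\mathsf h(q)=\Phi(x)-\Phi(qx)-\Phi((1-q)x).$$
By (5),
$$\Delta\,\mathrm{cut}(r)\le2J\big[\Phi(\mathrm{vol}(X))-\Phi(\mathrm{vol}(X_r))-\Phi(\mathrm{vol}(X\setminus X_r))\big].$$
The sum over all splits telescopes to $2J\,\Phi(2W)=KW$, because $\Phi$ vanishes on singletons.

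Let $\mathcal P_t$ consist of the maximal sets in the recursion that have diameter at most $t$, in the order given by the splits. A link is backward in $\mathcal P_t$ exactly when it is backward in the split of a set of diameter greater than $t$. Therefore $\int_0^\infty u(\mathcal P_t)\,dt=\sum\Delta\,\mathrm{cut}(r)\le KW$. ∎

## APPENDIX B

We prove Lemma 3.

*Stretching.* Replace each vertex $v$ by a path $(v,1)\to\cdots\to(v,q)$, and each arc $v'\to v$ by $(v',q)\to(v,1)$. All cycle lengths are multiplied by $q$. The new codewords are the old ones, repeated along each path.

Draw $I$ uniformly from $\{1,\dots,q\}$, independently of $S$. Use the set $S\times\{I\}$ and the map $(v,i)\mapsto(\beta_S(v),I)$. Properties (L1)–(L3) are inherited. A given vertex lies in the new set with probability $\gamma/q$, and its expected number of preimages is $q^{-1}\cdot q\cdot1=1$. This proves (L4).

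*Squaring.* Let $\mathcal V$ be the vertex set. On $\mathcal V\times\mathcal V$, draw an arc from one pair to a different pair if each coordinate either stays fixed or follows an arc of $G$.

A directed cycle projects to a nonconstant closed walk in some coordinate, so its length is at least $g$. The products of the old $g$-cycles with single vertices partition the new vertex set. This proves (L1).

The old codewords form the kernel over $\mathbb F_2$ of the matrix $M$ with $M_{vv'}=1$ exactly when $v'=v$ or $v'\to v$. The corresponding matrix of the new digraph is $M\otimes M$.

Take independent copies $S_1,S_2$ of $S$, with complements $U_1,U_2$. Let $S'$ be the complement of $U_1\times U_2$. Then $|S'|=h(2n-h)$, and $U_1\times U_2$ is acyclic by projection.

For $a\in S_1$, let $x^a$ be the codeword whose restriction to $S_1$ is the unit vector at $a$. Define $y^b$ in the same way for $b\in S_2$, and let $\mathbf e_v$ be the unit vector at $v$. The following vectors lie in the kernel of $M\otimes M$.

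- For $a\in S_1$ and $v\in U_2$, the vector $x^a\otimes\mathbf e_v$ restricts on $S'$ to the unit vector at $(a,v)$.
- For $v\in U_1$ and $b\in S_2$, the vector $\mathbf e_v\otimes y^b$ restricts on $S'$ to the unit vector at $(v,b)$.
- For $a\in S_1$ and $b\in S_2$, the vector $x^a\otimes y^b$ restricts on $S_1\times S_2$ to the unit vector at $(a,b)$.

Their restrictions span $\mathbb F_2^{S'}$, which proves (L2).

Let the new map fix $S'$ and send $(v_1,v_2)\in U_1\times U_2$ to $(a,v_2)$, where $a=\beta_{S_1}(v_1)$. The unit assignment at $(a,v_2)$ extends to $x^a\otimes\mathbf e_{v_2}$. Its value at $(v_1,v_2)$ is $x^a_{v_1}=1$. This proves (L3).

Finally, every pair lies in $S'$ with probability $1-(1-\gamma)^2=|S'|/n^2$. By independence, the expected number of preimages of a pair $(a,v_2)$ that lie in $U_1\times U_2$ is
$$\Pr(v_2\in U_2)\cdot\mathbb E\,|\beta_{S_1}^{-1}(a)\cap U_1|=(1-\gamma)^2 .$$
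These two quantities sum to 1, which proves (L4). ∎
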